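# Optimality of the Edge of Chaos in the Critical Window of Wide, Weakly Driven Gated Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reservoir computers are commonly tuned to the edge of chaos, a practice supported mainly by experiments and by calculations for particular tasks. For LSTM and GRU reservoirs, a random-matrix criterion gives the gain $g_c$ at which the undriven network loses stability, and the best gain has been observed slightly above it. Here we locate that gain and prove its optimality in the limit of infinite width and weak input. The networks have Gaussian weights and gate biases and no candidate bias. They start at rest and receive a centered short-memory signal of amplitude $\epsilon\to0$, with nonzero power at zero frequency. In the window $g-g_c=O(\epsilon^{4/3})$ their covariance converges to the solution of a nonlocal reaction–diffusion equation, whose long-time limit we determine. The network forgets its remote past exactly up to an explicit gain $g_e>g_c$. Within the window, $g_e$ is asymptotically the only gain that minimizes the population ridge loss, at penalties of order $\epsilon^2$, for all square-integrable targets at once. For white Gaussian input it also maximizes the variance carried by each Hermite degree, odd or even.

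## I. Introduction

A reservoir computer trains only its readout, so its performance is largely decided when the gain of the recurrent weights is chosen. The usual advice is to place the network at the "edge of chaos" (EOC) [1, 2]. This advice is not correct for every reservoir [3]. One would like to know when it is correct, and why a single gain should suit different tasks.

For ungated networks, mean-field theory locates the transition [4] and shows that input moves it to larger gains [5]. Toyoizumi and Abbott [6] computed how the decoding of a small signal improves near it. Schuecker, Goedeke and Helias [7] derived the driven transition and the memory curve in continuous time, and observed that for weak input the correlation time peaks at the transition. Haruna and Nakajima [8] found that several other memory measures peak before it. Recent work relates performance to marginal driven stability [9], treats quantum reservoirs [10], and compares nonlinear networks with equivalent linear ones [11].

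For gated networks, spectral and mean-field theories were developed in [12, 13]. Fioratti, Marcaccioli and Casola [14] extracted a closed formula for the gain $g_c$ at which the origin loses stability. In their forecasting experiment the best gain exceeded $g_c$ slightly, and approached it as the input was weakened. Their analysis is autonomous and does not predict this shift. They also asked whether removing the candidate bias, which makes an ungated reservoir an odd function of its input, limits the expressivity of a gated one.

Here we give a rigorous theory of the driven network near $g_c$. We consider infinitely wide LSTMs and GRUs with Gaussian weights and gate biases, no candidate bias, and a centered short-memory input of amplitude $\epsilon\to0$ with nonzero power at zero frequency. We show that the input moves the EOC by an explicit multiple of $\epsilon^{4/3}$. In this window, and at ridge penalties of order $\epsilon^2$, the dependence of the loss on the gain passes through a single decay rate $m$. A smaller $m$ is at least as good for every target, and $m$ is smallest exactly at the EOC. To our knowledge, neither the scaling law nor this simultaneous optimality has been established before.

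The paper is organized as follows. Section II defines the model. Section III locates the driven EOC, and Section IV derives that result from a scaling limit. Section V evaluates the constants. Section VI proves the optimality theorems, and Section VII discusses their limitations. The longer proofs are in the appendices.

## II. The Model

Let $h_t\in\mathbb R^N$ be the hidden state, with $h_0=0$, and let $v_t$ be the visible state. Products of vectors are entrywise, and $\sigma$ is the logistic function. Each gate equals $\sigma(b_\bullet+\xi^\bullet_t)$, where

$$\xi_t^\bullet=gU^\bullet v_{t-1}+\epsilon W^\bullet x_t,\qquad \xi^c_t=gU^cy_t+\epsilon W^cx_t$$

are the gate and candidate fields. The two architectures are

$$\begin{aligned}
\text{LSTM:}\quad&h_t=f_th_{t-1}+i_t\tanh\xi^c_t,& v_t&=o_t\tanh h_t,& y_t&=v_{t-1},\\
\text{GRU:}\quad&h_t=(1-z_t)h_{t-1}+z_t\tanh\xi_t^c,& v_t&=h_t,& y_t&=r_tv_{t-1}.
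\end{aligned}$$

The following assumptions hold throughout.

- **Parameters.** All entries are independent, with $U_{ij}\sim\mathcal N(0,1/N)$ and $W_i\sim\mathcal N(0,1)$. The biases of each gate are i.i.d. Gaussian, with any variance, including zero. They are centered, except that $b_f$ and $b_z$ may have any mean.
- **Input.** The scalar process $x_t$ is stationary and centered. Its cumulants of every order are absolutely summable over time differences, and $S=\sum_j\mathbb E[x_0x_j]>0$.

Examples of such inputs are centered nonconstant i.i.d. sequences with all moments, and centered Gaussian processes with summable covariance and $S>0$. Inside the network we set inputs and fields to zero for $t\le0$.

We use Yang's master theorem [15, Theorem 5.4]. It concerns finite computations built from Gaussian vectors, reused Gaussian matrices without transposes, and entrywise nonlinearities, which here are polynomially bounded. It states that averages over neurons converge to Gaussian expectations $\langle\cdot\rangle$ with recursively defined covariances.

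For two copies of our network driven by fixed inputs $x^1,x^2$, this gives the single-neuron theory of [12]. The fields become mutually independent centered Gaussian processes, independent of the biases. With $K_{12}(t,s)=\langle v^1_tv^2_s\rangle$, the candidate and gate covariances are

$$\Delta_{12}(t,s)=g^2\langle y^1_ty^2_s\rangle+\epsilon^2x^1_tx^2_s,\qquad \Gamma_{12}(t,s)=g^2K_{12}(t-1,s-1)+\epsilon^2x^1_tx^2_s. \tag{1}$$

The same formulas hold with indices $11$ and $22$.

Following [14], set $(M,L,R)=(\sigma(b_f),\sigma(b_i),\sigma(b_o))$ for the LSTM and $(1-\sigma(b_z),\sigma(b_z),\sigma(b_r))$ for the GRU. The random-matrix criterion reads

$$g_c^{-2}=\langle\Theta^2\rangle,\qquad \Theta=\frac{LR}{1-M}.$$

Write $\langle\,\cdot\,\rangle_*=g_c^2\langle\Theta^2\,\cdot\,\rangle$, and let $\nabla$ act on the biases. We need the constants

$$\bar k=\Big\langle\frac1{1-M}\Big\rangle_*,\quad D=\Big\langle\frac M{(1-M)^2}\Big\rangle_*,\quad \alpha=\Big\langle2\kappa-\gamma\frac{\nabla^2\Theta}\Theta\Big\rangle_*,\quad\beta=\gamma\Big\langle\frac{|\nabla\Theta|^2}{\Theta^2}\Big\rangle_*. \tag{2}$$

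Here $(\gamma,\kappa)=(1,\,1+L^2/(1-M)^2)$ for the LSTM and $(g_c^2,1)$ for the GRU. We also put $\chi=\gamma/g_c^2$ and $\nu=S/(2\sqrt D)$. Section V shows that $\alpha\ge2\beta>0$.

## III. Finding the EOC

The critical window is parameterized by $\eta\in\mathbb R$, and time by $T$:

$$\ell=\epsilon^{-2/3},\qquad g^2=g_c^2(1+\eta\ell^{-2}),\qquad t=\lfloor T\bar k\ell^2\rfloor.$$

We always take $N\to\infty$ first, then $\epsilon\to0$, and finally $T\to\infty$. Limits of random quantities are in probability.

Define

$$\mu(q)=\frac{\nu^2}{q^2}+\frac23\beta q.$$

The function $\alpha q-\mu(q)$ increases from $-\infty$ to $+\infty$ on $q>0$. Hence there is a unique $q_*$, increasing in $\eta$, such that

$$m_*:=\alpha q_*-\eta=\mu(q_*). \tag{3}$$

The function $\mu$ has a unique minimum, at $q_e=(3\nu^2/\beta)^{1/3}$, with value $\beta q_e$. Therefore **$m_*$ is positive and is uniquely minimized at**

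$$\eta_e=(\alpha-\beta)\Big(\frac{3S^2}{4D\beta}\Big)^{1/3}. \tag{4}$$

We denote the corresponding gain by $g_e$.

To detect chaos, we compare two copies of the same network. Let $x'$ be an independent copy of $x$, and take

$$x^1=x,\qquad x^2=\rho x+\sqrt{1-\rho^2}\,x',$$

where $\rho=\rho(T)\in[0,1]$ is a step function. Let $d(T)$ be the limit of $\ell^2\|v^1_t-v^2_t\|^2/N$ as $N\to\infty$ and $\epsilon\to0$.

**Theorem 1 (the driven EOC).** *Under the assumptions of Section II, for every $\eta$:*

1. *The rescaled activity $\ell^2\|v_t\|^2/N$ tends to $\chi q_*$.*
2. *Suppose the inputs are independent until $T=1$ and equal afterwards. Then $d(T)\to0$ if $\eta\le\eta_e$, whereas $\liminf_{T\to\infty} d(T)>0$ if $\eta>\eta_e$.*
3. *For constant $\rho<1$, the limit $d(\infty)$ exists. It vanishes as $\rho\uparrow1$ if and only if $\eta\le\eta_e$.*

Thus the loss of forgetting and the sensitivity to arbitrarily small input perturbations begin at the same gain.

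## IV. Theory

At linear order, (1) is a renewal equation in two time variables:

$$\Delta_{12}=\epsilon^2x^1\otimes x^2+\frac{g^2}{g_c^2}\,\pi*\Delta_{12},\qquad \pi(k,l)=\big\langle(1-M)^2M^{k+l-2}\big\rangle_*\quad(k,l\ge1).$$

Here $(\pi*\Delta)(t,s)=\sum\pi(k,l)\Delta(t-k,s-l)$. The criterion for $g_c$ is precisely the normalization that makes $\pi$ a probability distribution. The associated random walk moves along the diagonal with speed $\bar k$ and diffuses across it.

We therefore use the coordinates $T=\min(t,s)/(\bar k\ell^2)$ and $\tau=(t-s)/(\sqrt D\ell)$. With $\delta_0$ the Dirac mass at $\tau=0$, the limiting equations are

$$\partial_TC=\partial_\tau^2C-m(T)C+\beta C^2+2\nu\delta_0,\qquad m(T)=\alpha q(T)-\eta,\qquad q(T)=C(T,0), \tag{5}$$

$$\partial_TC^\rho=\partial_\tau^2C^\rho-m(T)C^\rho+\beta(C^\rho)^2+2\nu\rho(T)\delta_0, \tag{6}$$

both with zero initial data. The quadratic term comes from the gates, which multiply the candidate by a fluctuating factor.

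**Proposition 1.** *On every bounded range of $T$, there is an event $\mathcal G$ for the inputs, of probability $1-O(\ell^{-p})$ for every $p$, on which*

$$\ell^2\Delta_{11}=C+o(1),\qquad\ell^2\Delta_{22}=C+o(1),\qquad \ell^2\Delta_{12}=C^\rho+o(1)$$

*uniformly. The same holds with $K/\chi$ in place of $\Delta$.*

**Proposition 2.** *If $\alpha\ge2\beta>0$, equation (5) has a global bounded solution. As $T\to\infty$ it converges uniformly to the even positive function $C_*$, decreasing in $|\tau|$, that is determined by*

$$C_*(0)=q_*,\qquad (C_*')^2=m_*C_*^2-\tfrac23\beta C_*^3.$$

These are proved in Appendices A–C. The stationary profile is the analogue of the mechanical picture of [4, 7]. The main difficulty is to show that the dynamics reaches it, since the feedback through $q$ destroys the usual comparison principle.

*Proof of Theorem 1.* Part 1 is immediate, and $d(T)=2\chi[q(T)-C^\rho(T,0)]$.

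Let $\rho$ be constant. Iterating Duhamel's formula for (6) gives $C^\rho=\sum_{n\ge1}\rho^nC_n$, where $C_n\ge0$, $\sum_n C_n=C$, and

$$\partial_TC_n=\partial_\tau^2C_n-m(T)C_n+\beta\sum_{j=1}^{n-1}C_jC_{n-j}+2\nu\delta_0\mathbf 1_{n=1}.$$

Since $m(T)\to m_*>0$, induction shows that every $C_n$ converges uniformly. For $\rho<1$, dominated convergence then shows that $C^\rho$ converges to a stationary solution bounded by $\rho C_*$.

Let $u(\rho)$ be its value at zero. Multiplying the stationary equation by the derivative of the solution and integrating over $\tau>0$ gives

$$u^2\big(m_*-\tfrac23\beta u\big)=\rho^2\nu^2. \tag{7}$$

The left side is unimodal for $u>0$ and equals $\nu^2$ at $q_*$. Since $u\le\rho q_*$, the value $u(\rho)$ is the smallest nonnegative root. Thus $u(1-)$ is the smallest solution of $\mu(u)=m_*$. It equals $q_*$ exactly when $q_*\le q_e$, which proves part 3.

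For part 2, the same argument applies to the source $\rho\mathbf 1_{T>1}$ with $\rho<1$. By comparison, the solution for $\mathbf 1_{T>1}$ has lower limit at least $u(1-)$ at $\tau=0$. It is also bounded by $C$. This gives $d(T)\to0$ when $\eta\le\eta_e$.

Now let $\eta>\eta_e$. For $T>1$ the difference $\Psi=C-C^\rho$ is positive and solves

$$\partial_T\Psi=\partial_\tau^2\Psi+(2\beta C-m-\beta\Psi)\Psi.$$

As in [7], we use the test function $\psi=|C_*'|$. It satisfies $\psi''+(2\beta C_*-m_*)\psi=0$ for $\tau>0$, so

$$\int_0^\infty\big[(2\beta C_*-m_*)\psi^2-\psi'^2\big]d\tau=\psi(0)\psi'(0+)=\nu q_*(\beta q_*-m_*)>0.$$

Hence $\partial_\tau^2+2\beta C_*-m_*$ has a positive principal Dirichlet eigenvalue on a large symmetric interval. By Proposition 2, small multiples of its eigenfunction are subsolutions for $\Psi$ at all late times. Therefore $\liminf\Psi(T,0)>0$. ∎

## V. Application to gated RNNs

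### A. Zero bias

Here $M=L=R=1/2$, so $g_c=\bar k=D=2$. Equation (2) gives $(\alpha,\beta)=(7/2,3/4)$ for the LSTM and $(2,1)$ for the GRU. Up to $o(\epsilon^{4/3})$,

$$g_e^{\rm LSTM}=2+\tfrac{11}4\,2^{-1/3}(S\epsilon^2)^{2/3},\qquad g_e^{\rm GRU}=2+\big(\tfrac38\big)^{1/3}(S\epsilon^2)^{2/3}.$$

The two coefficients are about $2.18$ and $0.72$. The architectures share the same $g_c$, but their shifts differ by a factor of about three.

### B. Gaussian bias initialization

We verify that $\alpha\ge2\beta$. The inequality $\beta>0$ is clear from (2).

For the GRU, $\Theta=\sigma(b_r)$ and $g_c^2\le4$. Thus $\beta=g_c^4\langle\sigma'^2\rangle\le1$. By symmetry, $\langle\sigma\sigma''\rangle=\langle(\sigma-\frac12)\sigma''\rangle\le0$, so $\alpha=2-g_c^4\langle\sigma\sigma''\rangle\ge2$.

For the LSTM, differentiation gives

$$\alpha-2\beta=\Big\langle2+\frac{2L^2}{(1-M)^2}-\varphi(L)-\varphi(R)-M-2M^2\Big\rangle_*,\qquad\varphi(s)=(1-s)(3-4s).$$

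The variables $L,R,M$ remain independent under $\langle\cdot\rangle_*$. With $u=R(1-R)\le1/4$, symmetrization gives $\langle R^2\varphi(R)\rangle=\frac12\langle u(8u-1)\rangle\le1/8$. Since $\langle R^2\rangle\ge1/4$, we get $\langle\varphi(R)\rangle_*\le1/2$, and likewise for $L$.

Moreover $\langle L^2\rangle_*\ge\langle L^2\rangle\ge1/4$ and $(1-M)^{-2}\ge1+2M+3M^2$. Together these give $\alpha-2\beta\ge\langle\frac32-\frac12M^2\rangle_*>0$.

## VI. Reservoir computing

A target is any square-integrable function $F$ of the whole input sequence. It may depend on future values, as in forecasting, and on $\epsilon$ and $T$. For fixed $\lambda>0$, the population ridge loss is

$$\mathcal R(F)=\min_{w_0,\mathbf w}\ \mathbb E_x\Big(F-w_0-\frac{\mathbf w\cdot v_t}{\sqrt N}\Big)^2+\lambda\epsilon^2|\mathbf w|^2.$$

The factor $\epsilon^2$ compensates for the input amplitude.

Let $\Pi$ subtract the mean. Let $\mathcal K$ be the integral operator with kernel $v_t(x)\cdot v_t(x')/N$, the recurrent kernel of [16]. Then

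$$\mathcal R(F)=\lambda\big(\Pi F,\,(\lambda+\epsilon^{-2}\Pi\mathcal K\Pi)^{-1}\Pi F\big)_{L^2}. \tag{8}$$

The kernel is bounded by one, so it converges to $K_{12}(t,t)$ in $L^2(x,x')$ as $N\to\infty$. Hence (8) converges uniformly over targets of variance at most one. We write $\mathcal R_\eta$ for the limit.

**Theorem 2 (the EOC is optimal for every target).** *Under the assumptions of Section II, fix $\lambda>0$ and $\eta\in\mathbb R$.*

1. *We have*
$$\lim_{T\to\infty}\ \limsup_{\epsilon\to0}\ \sup_{\operatorname{Var}F\le1}\big[\mathcal R_{\eta_e}(F)-\mathcal R_\eta(F)\big]=0.$$
*The same holds if the second reservoir has any fixed gain $g<g_c$.*

2. *Let $\phi\not\equiv0$ be continuous with compact support in $(0,\infty)$, and consider the recall task*
$$F_\phi=(S\bar k\ell^2)^{-1/2}\sum_{k\ge1}\phi\big(k/(\bar k\ell^2)\big)\,x_{t+1-k}.$$
*Then*
$$\lim_{T\to\infty}\limsup_{\epsilon\to0}\Big|\mathcal R_\eta(F_\phi)-\int_0^\infty\frac{\lambda\,\phi(u)^2\,du}{\lambda+(\chi S/\bar k)e^{-m_*u}}\Big|=0.$$
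*In particular, every $\eta\ne\eta_e$ is strictly worse than $\eta_e$ on each of these tasks.*

The proof compares the reservoir with the linearized network at squared gain $\theta g_c^2$, whose kernel is

$$\mathcal K^{\rm lin}_\theta(x,x')=\chi\epsilon^2\sum_{j\ge1}\theta^{j-1}\sum_{k,l=1}^t\pi^{*j}(k,l)\,x_{t+1-k}\,x'_{t+1-l}.$$

**Proposition 3.** *At infinite width, with $\theta=1-m_*\ell^{-2}$,*

$$\lim_{T\to\infty}\limsup_{\epsilon\to0}\ \epsilon^{-2}\big\|\Pi(\mathcal K-\mathcal K^{\rm lin}_\theta)\Pi\big\|_{\rm op}=0.$$

*For fixed $g<g_c$, the same holds with $\theta=g^2/g_c^2$.*

This is proved in Appendix D. As $\eta$ increases, the effective gain first rises and then falls. It turns around at the EOC.

*Proof of Theorem 2.* By the resolvent identity, (8) is Lipschitz in $\epsilon^{-2}\Pi\mathcal K\Pi$, uniformly over $\operatorname{Var}F\le1$. We may therefore replace $\mathcal K$ by $\mathcal K_\theta^{\rm lin}$.

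Each matrix $\pi^{*j}$ is a mixture of positive rank-one matrices. Thus $\mathcal K_\theta^{\rm lin}$ increases with $\theta$ in the operator order, and the loss decreases for every $F$. By (4), $\theta$ is largest at $\eta_e$. This proves part 1.

For part 2, summability of the input covariance gives $\mathbb EF_\phi^2\to\int\phi^2$. It also gives

$$\mathbb E[x_{t+1-l}F_\phi]=S(S\bar k\ell^2)^{-1/2}\phi\big(l/(\bar k\ell^2)\big),$$

up to an error whose Euclidean norm in $l$ is $o(1)$.

Let $(P_j,Q_j)$ be the walk with steps $\pi$. Outside an event of probability smaller than every power of $\ell^{-1}$, the equality $P_j=k\le t$ implies $j=k/\bar k+o(\ell^2)$ and $Q_j=k+o(\ell^2)$. The renewal theorem gives $\sum_j\mathbb P(P_j=k)\to1/\bar k$. Consequently, for $T$ beyond the support of $\phi$,

$$\epsilon^{-2}\mathcal K_\theta^{\rm lin}F_\phi=F_{\tilde\phi}+o(1)\ \text{ in }L^2,\qquad\tilde\phi(u)=(\chi S/\bar k)e^{-m_*u}\phi(u).$$

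Applying this to $\phi/(\lambda+(\chi S/\bar k)e^{-m_*u})$ evaluates (8). The resulting integral is strictly increasing in $m_*$. ∎

At this penalty scale, only the part of a target that is linear in the input is learned. The nonlinear components of the state are spread over many directions, but we can compute their total variance. We decompose them by polynomial degree, as in [17].

Take $x_t$ i.i.d. standard Gaussian. Let $\mathcal V_n$ be the variance of the degree-$n$ Hermite component of a coordinate of $v_t$, averaged over neurons.

**Theorem 3 (every degree peaks at the EOC).** *For this input and every $n\ge1$,*

$$\ell^2\mathcal V_n\longrightarrow\frac\chi n\binom{3n/2-2}{n-1}\Big(\frac{2\beta}3\Big)^{n-1}\nu^n\,m_*^{\,1-3n/2}.$$

*Each limit is positive and is uniquely maximized at $\eta=\eta_e$.*

*Proof.* Mehler's formula identifies $\sum_{n\ge0}\rho^n\mathcal V_n$ with the mean overlap of two copies at constant input correlation $\rho$. See [18] for the feedforward analogue.

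After rescaling, these series have nonnegative coefficients and bounded sums. By Proposition 1 and the proof of Theorem 1, they converge to $\chi u(\rho)$ for $0\le\rho<1$. Vitali's theorem gives convergence of the coefficients at each of the three limits. Finally, (7) reads

$$u=\rho\nu m_*^{-1/2}\big(1-2\beta u/(3m_*)\big)^{-1/2},$$

and Lagrange inversion gives the formula. ∎

Even degrees therefore carry variance of the same order as odd ones, although there is no candidate bias. This is a partial answer to the expressivity question of [14].

## VII. Discussion and Limitations

In the weak-input limit, one number controls both the memory of a gated reservoir and the variance of its nonlinear features. That number is the rate $m_*=\mu(q_*)$. The ordered and chaotic phases are the two branches of the curve $\mu$, and the EOC is its turning point. This explains why different tasks share an optimal gain. The optimum lies above $g_c$ and approaches it as the input weakens, in qualitative agreement with [14].

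The results have several restrictions. Width is taken to infinity first, and the washout time is a large multiple of $\epsilon^{-4/3}$. We give no finite-width or finite-sample rates. Chaos is defined by the separation of two copies, and we make no claim about Lyapunov exponents at finite $N$.

The comparison covers the critical window and fixed subcritical gains, but not fixed supercritical ones. It concerns the ridge objective at penalties of order $\epsilon^2$. It therefore does not conflict with [3, 8], which study other models and measures.

We have not verified the input assumptions for the Mackey–Glass series. Inputs with nonzero mean, candidate biases, and the tied biases of the chrono-initialized LSTM are not covered.

## Appendix A: Expanding the mean-field equations

**Lemma A.** *Let $g$ range over a bounded set. Suppose both inputs are bounded by $\ell^{1/8}$ up to time $n$, and $\Delta_{11}(t,t),\Delta_{22}(t,t)=O(\ell^{-2})$ for $t<n$. Then for $t,s\le n$,*

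$$K_{12}(t-1,s-1)=\chi\,(\pi*\Delta_{12})(t,s)+O(\ell^{-4}), \tag{A1}$$

$$\Delta_{12}=\epsilon^2x^1\otimes x^2+\frac{g^2}{g_c^2}\Big[\pi*\Delta_{12}+\sum_jc_j\,\Delta_{12}(\cdot-e_j)\big(\Xi_j+O(\ell^{-11/4})\big)\Big]+O(\ell^{-6}). \tag{A2}$$

*Each $\Xi_j(t,s)$ is one of*

$$\Delta_{12}((t,s)-e_j'),\qquad\Delta_{11}((t,t)-e_j'),\qquad\Delta_{22}((s,s)-e_j').$$

*The shifts $e_j,e'_j$ have positive coordinates. The coefficients $c_j$ depend only on the architecture and the bias law, and are absolutely summable. Their sums over the three types are $\beta$, $-\alpha/2$ and $-\alpha/2$.*

The lemma also applies to the indices $11$ and $22$, by taking equal inputs.

*Proof.* All fields before time $n$ have variance $O(\ell^{-2})$. For the LSTM this holds because $\Gamma=\Delta$. For the GRU, $r_t$ is independent of $h_{t-1}$ in the single-neuron theory and has mean $1/2$. Hence $\Gamma_{11}(t,t)\le4\Delta_{11}(t,t)$.

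Multiply all fields by $\vartheta\in[0,1]$. Writing $f=1-z$ and $i=z$ for the GRU, we have

$$h_t(\vartheta)=\sum_{k\ge0}f_t\cdots f_{t-k+1}\,i_{t-k}\tanh(\vartheta\xi^c_{t-k}).$$

Every derivative of $\sigma$ is bounded by a multiple of $\sigma$. The $j$th derivative of the $k$th term is therefore bounded by a constant times $f_t\cdots f_{t-k+1}(\sum|\xi|)^j$, where the sum contains $k+2$ fields.

For every $p$ we have $f^k=O(k^{-p}(1-f)^{-p})$. Also, $(1-f)^{-1}$ is one plus a lognormal variable, so it has bounded moments. By Hölder's inequality, the product of forget gates decays faster than every power of $k$ in each $L^p$.

Thus $\|\partial_\vartheta^jh_t\|_p=O(\ell^{-j})$ for $j\ge1$, and the same holds for $v_t$. The Taylor coefficients at $\vartheta=0$ are multilinear forms in the fields, with coefficients that are absolutely summable over lags in every $L^p$.

Gaussian symmetry makes $\langle v^1(\vartheta)v^2(\vartheta)\rangle$ even in $\vartheta$. Its second-order Taylor expansion gives (A1). Since $\epsilon^2|x^1_tx^2_s|\le\ell^{-11/4}$, it follows that, up to and including time $n$,

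$$\Gamma=(g/g_c)^2\gamma\,\pi*\Delta+O(\ell^{-11/4}). \tag{A3}$$

In particular the derivative bounds also hold for $y_t$ with $t\le n$.

We need the quadratic terms of (A2) only in the critical window, where the factor $(g/g_c)^2$ in (A3) can be replaced by one. For other gains, the values of the $c_j$ attached to gate covariances acquire this bounded factor, and we use only that all quadratic terms are $O(\ell^{-4})$. The last two sentences of the lemma are to be read with this convention.

Expand the even function $\langle y^1(\vartheta)y^2(\vartheta)\rangle$ through order four, with remainder $O(\ell^{-6})$. The second-order term is $g_c^{-2}\pi*\Delta_{12}$.

The variable $y$ is odd in the candidate field. Its quadratic monomials therefore contain one candidate and one gate field. Its cubic monomials contain either three candidates, or one candidate and two gates. By Wick's formula, every fourth-order term is a value of $\Delta_{12}$ times one further covariance. Substituting (A3) gives (A2).

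The sums of the coefficients are found by taking fields that are constant in time. In that case, through cubic order,

$$y=\Theta(b+\xi^{\rm gates})\,\xi^c-\tfrac13\kappa\Theta(b)(\xi^c)^3.$$

The fourth-order part of $\langle y^1y^2\rangle$ is then

$$\Delta_{12}\Big[\Gamma_{12}\langle|\nabla\Theta|^2\rangle+\tfrac12(\Gamma_{11}+\Gamma_{22})\langle\Theta\nabla^2\Theta\rangle-(\Delta_{11}+\Delta_{22})\langle\kappa\Theta^2\rangle\Big].$$

Setting $\Gamma=\gamma\Delta$ and multiplying by $g_c^2$ gives the constants (2). ∎

## Appendix B: Passing to the scaling limit

We prove Proposition 1. Existence and boundedness of $C$ are shown independently in Appendix C. The monotone Duhamel iteration then constructs $C^\rho$ with $0\le C^\rho\le C$.

### The renewal walk

The steps of $(P_j,Q_j)$ have all moments, and each coordinate has mean $\bar k$. The difference $P_j-Q_j$ is a centered aperiodic walk of variance $2Dj$.

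Let $n=O(\ell^2)$ be the time horizon, and put $G=\sum_{j=0}^n\pi^{*j}$. Both coordinates of the walk increase strictly, so the row and column sums of $G$ are at most one. Moreover $G$ is positive semidefinite, and $\operatorname{tr}\pi^{*j}=\mathbb P(P_j=Q_j)=O(j^{-1/2})$. Therefore

$$\|G\|_{\rm op}\le1,\qquad\|G\|_{\rm HS}^2\le\operatorname{tr}G=O(\ell). \tag{B1}$$

### The source

For any finite array $a$, any pair of our inputs, and every $p$,

$$\Big\|\sum a_{kl}\big(x^1_kx^2_l-\mathbb Ex^1_kx^2_l\big)\Big\|_p=O(\|a\|_{\rm HS}). \tag{B2}$$

It suffices to prove this for inputs chosen among $x$ and $x'$. Expand an even moment in cumulants. Centering leaves only partitions in which every block meets at least two of the quadratic factors. Fix the index differences within each block, whose weights are summable. Each remaining index then occurs in at least two factors, and repeated Cauchy–Schwarz gives the bound $\|a\|_{\rm HS}^p$.

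Set $\Sigma_{12}=\epsilon^2G*(x^1\otimes x^2)$, and define $\Sigma_{11},\Sigma_{22}$ similarly. By (B1) and (B2), their fluctuations are $O(\ell^{-5/2})$ in every $L^p$. Let $\mathcal G$ be the event that all these fluctuations are at most $\ell^{-9/4}$ and all inputs are at most $\ell^{1/8}$, up to time $n$. A union bound gives the claimed probability.

The local central limit theorem states that, uniformly in $i$,

$$\mathbb P(P_j-Q_j=i)=(4\pi Dj)^{-1/2}e^{-i^2/(4Dj)}+o(j^{-1/2}).$$

Combining it with the summability of the input covariance gives, uniformly,

$$\ell^2\,\mathbb E\Sigma_{12}=2\nu\int_0^T\rho(T-u)\,\frac{e^{-\tau^2/(4u)}}{\sqrt{4\pi u}}\,du+o(1). \tag{B3}$$

To justify the time cutoffs in (B3), consider the indices $j$ for which $t-j\bar k$ or $s-j\bar k$ is within $\delta\ell^2$ of zero or of a jump time of $\rho$. They contribute $O(\sqrt\delta)$. For all other $j$, Chebyshev's inequality lets us replace $P_j,Q_j$ by $j\bar k$ in the cutoffs, at total cost $O(\delta^{-2}\ell^{-1})$. Let $\ell\to\infty$ and then $\delta\to0$. The same argument gives (B3) with $\rho=1$ for $\Sigma_{11}$ and $\Sigma_{22}$.

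### Stability

On $\mathcal G$, as long as $\ell^2\Delta$ is bounded at earlier times, iterating (A2) gives

$$\ell^2\Delta=\ell^2\Sigma+\ell^{-2}\,G*\mathcal N[\ell^2\Delta]+O(\ell^{-3/4}).$$

Here $\mathcal N$ is the sum of $\eta\,\pi*$ and the quadratic terms. It is Lipschitz on bounded sets and uses only strictly earlier times.

The functions $C$ and $C^\rho$ are uniformly continuous, vanish at $T=0$, and tend to zero as $|\tau|\to\infty$. Evaluated on them, the $12$ component of $\mathcal N$ is therefore

$$(\eta-\alpha q)C^\rho+\beta(C^\rho)^2+o(1),$$

and similarly for the other components. By the law of large numbers and the central limit theorem, $\ell^{-2}G*$ converges on such functions to the Duhamel integral of the heat equation. Together with (B3), this shows that $C$ and $C^\rho$ satisfy the discrete equation up to $o(1)$.

Let $\mathrm{err}_i$ be the largest discrepancy over $t,s\le i$. As long as $\mathrm{err}_{i-1}\le1$,

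$$\mathrm{err}_i\le o(1)+O(\ell^{-2})\sum_{j<i}\mathrm{err}_j.$$

Gronwall's inequality closes the induction and gives $\mathrm{err}_n=o(1)$. The statement for $K$ follows from (A1). ∎

## Appendix C: Convergence to the stationary profile

We prove Proposition 2. Primes denote derivatives in $\tau$, or in the argument of a function of one variable. We work on $\tau\ge0$, with $C'(T,0)=-\nu$.

### A priori bounds

Picard iteration gives a unique local mild solution. With $m(T)$ regarded as given, this solution is the increasing limit of Duhamel iterates starting at zero. Every iterate is a positive mixture of centered Gaussians in $\tau$. Hence $C$ is positive and decreasing, and $\log C$ is convex in $\tau^2$.

Since $C\le q$, we have $\partial_TC\le C''+\eta C-(\alpha-\beta)C^2$. A large constant plus $\nu e^{-\tau}$ is a supersolution. The solution is therefore global, with $q\le\bar q$ for some $\bar q$.

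Put $w=-C'/C$ and $c=\nu/\bar q$. The function $J=-C'-cC$ has nonnegative initial and boundary values, and

$$\partial_TJ=J''+(\beta C-m)J-\beta CC'\ge J''+(\beta C-m)J.$$

Thus $w\ge c$ and $C\le\bar qe^{-c\tau}$.

Let $\Omega$ be the set of limits of $C(T_n+\cdot,\cdot)$ as $T_n\to\infty$. By parabolic regularity for the Neumann problem, $\Omega$ is compact in $C^\infty_{\rm loc}(\mathbb R\times[0,\infty))$. It is also invariant under time shifts.

Choose $\bar m>\max(0,\sup m)$. Comparison with the linear equation gives $C\ge\nu\bar m^{-1/2}e^{-\sqrt{\bar m}\tau}$ on $\Omega$. Convexity in $\tau^2$ gives $w\le(2/\tau)\log(q/C)$. Together with smoothness near $\tau=0$, these show that $w$ is bounded on $\Omega$.

Let $q_-$ and $q_+$ be the extreme values of $q$ on $\Omega$, and put $I=[q_-,q_+]$. For $r\in I$ define

$$V=\nu^2/r^2,\qquad Y=\mu(r)-(\alpha r-\eta),\qquad H=\mu+2Y.$$

Because $\alpha\ge2\beta$, the functions $Y$, $H$ and $\mu+Y/2$ are strictly decreasing. Also $Y(q_*)=0$. On $\Omega$,

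$$\partial_Tw=w''-2ww'+\beta Cw,\qquad w(T,0)^2=V(q),\qquad \dot q/q=V(q)-w'(T,0)+\beta q-m. \tag{C1}$$

### A family of barriers

The stationary profile satisfies $w^2+\frac23\beta C=m_*$. We apply a maximum principle to a deformation of this first integral, in the spirit of the $P$-function method [19].

For $E>0$ put $X=E-\mu(r)$ and $A(r)=(E-V(r))/r$. Since $A'=(3V-E)/r^2$, the function $A$ first increases and then decreases. Define

$$a_+(q)=\min_{[q_-,q]}A,\qquad a_-(q)=\max\Big(0,\max_{[q,q_+]}A\Big).$$

**Lemma C.** *Fix a sign $\pm$ and $E_0>0$. Suppose the following hold for all $r\in I$ and all $E>0$ with $\pm(E-E_0)\ge0$:*

- *(a) $\pm X>0$.*
- *(b) $\pm(2X-Y)>0$ whenever $E\ge3V$.*
- *(c) For the sign $+$: $\frac E2(X-2Y)+V(X+Y)>0$ at $r=q_-$. For the sign $-$: $\frac12(E-V)(X-2Y)+3VX<0$ whenever $E\ge V$.*

*Then at $E=E_0$ we have $\pm(w^2+a_\pm(q)C-E)\le0$ on $\Omega$.*

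*Proof.* Write $a=a_\pm(q(T))\ge0$. For small $\delta>0$ let

$$Z=w^2+aC-E\mp\delta\tau.$$

By construction, $\pm Z\le0$ at $\tau=0$.

The inequality $\pm Z\le0$ holds everywhere for a suitable $E_1$ independent of $\delta$. For the sign $-$, take $E_1$ so small that $a=0$ and $E_1<c^2$. For the sign $+$, take $E_1$ large and use

$$Z\le(w^2-V(q))-(E-V(q))(1-e^{-c\tau}),\qquad w^2-V(q)=O(\min(\tau,1)).$$

The set of $E$ between $E_1$ and $E_0$ for which $\pm Z\le0$ on $\Omega$ is closed. We show that it is also open.

Suppose it is not. Violations for nearby $E$ occur at bounded $\tau$, because of the penalty $\delta\tau$. By compactness, we obtain an element of $\Omega$ with $\pm Z\le0$ and a point where $Z=0$. At that point $Z'=0$. If $\tau=0$, this follows from the mean value theorem applied to the nearby violations.

Let $\mathcal D=\partial_T-\partial_\tau^2+2w\partial_\tau$, with the left derivative in $T$. At the touching point, $\pm\mathcal DZ\ge0$. On the other hand, (C1) gives

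$$\mathcal D(w^2)=2\beta Cw^2-2w'^2,\qquad\mathcal DC=C(\beta C-m-2w^2).$$

The conditions $Z=Z'=0$ give $w^2=E-aC\pm\delta\tau$ and $w'=aC/2\pm\delta/(2w)$. Substituting,

$$\mathcal DZ=C\big[B+O(\delta(1+\tau))\big]\mp2\delta w+O(\delta^2), \tag{C2}$$

where

$$B=\dot a+(2\beta-3a)(E-aC/2)+a(E-m).$$

When $a=A(r)$, we have $r(2\beta-3a)=-3X$ and $ra=E-V$. There are four cases.

*Case 1: $a=A(q)$ and $\dot a=A'(q)\dot q$, with $E\ge3V(q)$.* Here $Z(T,0)=0$, so $\pm Z'(T,0)\le0$. By (C1), $\pm\dot q/q\ge\pm\frac12(H-E)-O(\delta)$. Also $E-aC/2\ge(E+V)/2$. Evaluating at $r=q$,

$$\begin{aligned}\pm qB&\le\pm\Big[\tfrac12(E-3V)(X-2Y)-\tfrac32X(E+V)+(E-V)(X+Y)\Big]+O(\delta)\\&=\mp2V(2X-Y)+O(\delta).\end{aligned}$$

*Case 2: sign $+$, $\dot a=0$, and $a=A(r)$ with $r=q_-$.* Here $aC\le E$ and $m\ge\alpha r-\eta$. Hence

$$rB\le-\tfrac32XE+(E-V)(X+Y)=-\tfrac E2(X-2Y)-V(X+Y).$$

*Case 3: sign $-$, $\dot a=0$, and $a=A(r)$ with $r\ge q$.* Here $C\le r$ and $m\le\alpha r-\eta$. Hence

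$$rB\ge-\tfrac32X(E+V)+(E-V)(X+Y)=-\tfrac12(E-V)(X-2Y)-3VX.$$

*Case 4: sign $-$ and $a\equiv0$.* Here $B=2\beta E$.

At a kink of $a_\pm$, the left time derivative falls under one of these cases. The hypotheses and compactness therefore give $\pm B\le-b_0+O(\delta)$, with $b_0>0$ independent of $E$ and $\delta$.

For large $\tau$, the error $C\cdot O(\delta(1+\tau))$ in (C2) is dominated by $\delta w$, since $C$ decays exponentially. For bounded $\tau$, it is dominated by $b_0C$ once $\delta$ is small. Thus $\pm\mathcal DZ<0$, a contradiction.

The set of admissible $E$ is open and closed, so it contains $E_0$. Finally let $\delta\to0$. ∎

### Collapse of the interval

At a time when $q=q_\pm$ we have $\dot q=0$. If $a=A(q)$ at that time, (C1) gives

$$(w^2+aC)\big|_{\tau=0}=E,\qquad (w^2+aC)'\big|_{\tau=0}=w\,(H(q)-E). \tag{C3}$$

Suppose that $Y(q_-)>0$ and $H(q_-)>\max_I\mu$. Take $E_0$ slightly below $H(q_-)$. Condition (a) holds for the sign $+$. Condition (b) holds because $\max_I(\mu+Y/2)<H(q_-)$. The expression in (c) equals $3VY>0$ at $E=H(q_-)$ and increases with $E$ on the relevant range. The conclusion of Lemma C then contradicts (C3) at $q_-$. In all cases, therefore,

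$$2Y(q_-)\le\max_I\mu-\mu(q_-)\le\tfrac23\beta(q_+-q_-). \tag{C4}$$

Suppose next that $Y(q_+)<0$ and $H(q_+)<\min_I\mu$. Take $E_0$ slightly above $E_*=\max(H(q_+),V(q_+))$, which is less than $\min_I\mu$. Condition (a) holds for the sign $-$.

Condition (b) is vacuous if $E_*=V(q_+)$. Otherwise it follows from $H(q_+)<\min_I(\mu+Y/2)$.

In (c), the product $(E-V)(X-2Y)=(E-V)(E-H)$ is at most $O(E_0-E_*)$, because $V$ and $H$ decrease. The term $3VX$ is negative and bounded away from zero. So (c) holds, and Lemma C contradicts (C3) at $q_+$. Therefore

$$-2Y(q_+)\le\mu(q_+)-\min_I\mu\le\tfrac23\beta(q_+-q_-). \tag{C5}$$

Since $Y'\le-(\alpha-\frac23\beta)$, adding (C4) and (C5) gives

$$2\big(\alpha-\tfrac23\beta\big)(q_+-q_-)\le\tfrac43\beta(q_+-q_-).$$

As $\alpha\ge2\beta$, this forces $q_+=q_-$. Then (C4) and (C5) give $q_\pm=q_*$.

Now $I=\{q_*\}$ and $Y=0$. Lemma C applies with the sign $+$ to every $E_0>m_*$, and with the sign $-$ to every $0<E_0<m_*$. Letting $E_0\to m_*$ gives $w^2+\frac23\beta C=m_*$ on $\Omega$. Since $w>0$ and $C(T,0)=q_*$, this identifies $C=C_*$. The uniform exponential decay makes the convergence uniform in $\tau$. ∎

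## Appendix D: Linearizing the kernel

We prove Proposition 3. Take independent inputs, so that $\rho=0$, and regard $\Delta_{12}(t,s)$ as an integral kernel in $(x,x')$. Its operator norm is at most its $L^2$ norm.

All quantities below are polynomially bounded in every $L^p$, so the complement of $\mathcal G$ contributes negligibly. Each use of Gronwall's inequality follows an iteration of the renewal equation, as in Appendix B. That iteration multiplies a residual by $O(\ell^2)$.

### Deterministic coefficients

Let $\sum'$ run over the terms of (A2) of types $11$ and $22$. For these, let $q_j$ be $q(t/(\bar k\ell^2))$ or $q(s/(\bar k\ell^2))$, according to the type. Define $\Lambda$ by

$$\Lambda=\epsilon^2x\otimes x'+(1+\eta\ell^{-2})\,\pi*\Lambda+\ell^{-2}{\sum_j}'c_jq_j\,\Lambda(\cdot-e_j). \tag{D1}$$

Each $\Lambda(t,s)$ is bilinear in $(x,x')$. By (B1) and Gronwall's inequality, its coefficient matrix $[\Lambda]$ has operator norm $O(\ell^{-3})$ and Hilbert–Schmidt norm $O(\ell^{-5/2})$.

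The kernel $\Delta_{12}$ satisfies (D1) with three residuals:

- $\mathcal E_1$, the remainders in (A2), including the effect of replacing $g^2/g_c^2$ by one in the quadratic terms;
- $\mathcal E_2$, the products of two values of $\Delta_{12}$;
- $\mathcal E_3=\sum'c_j(\Xi_j-\ell^{-2}q_j)\Delta_{12}(\cdot-e_j)$.

By Proposition 1, on $\mathcal G$ these are bounded by $O(\ell^{-6})$ plus a combination of values of $|\Delta_{12}|$, with deterministic weights of total mass $o(\ell^{-2})$. Gronwall's inequality and (B2) give

$$\|\Delta_{12}\|_4=O(\ell^{-5/2}),\qquad\|\Delta_{12}-\Lambda\|_4=o(\ell^{-5/2}).$$

We can now bound the residuals in operator norm. First, $\|\mathcal E_1\|_2=O(\ell^{-21/4})$.

Second, $\|\mathcal E_2\|_2=O(\ell^{-5})$. Up to $o(\ell^{-5})$ in $L^2$, it is a summable combination of products $\Lambda\tilde\Lambda$ of two values of $\Lambda$. By (B2), the map

$$\mathcal J:a\mapsto\sum a_{kl}(x_kx_l-\mathbb Ex_kx_l)$$

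is bounded from Hilbert–Schmidt arrays to $L^2$. Since $\Pi(\Lambda\tilde\Lambda)\Pi=\mathcal J([\Lambda]\otimes[\tilde\Lambda])\mathcal J^*$, this operator has norm $O(\ell^{-6})$. Thus $\|\Pi\mathcal E_2\Pi\|_{\rm op}=o(\ell^{-5})$.

Third, each factor $\Xi_j-\ell^{-2}q_j$ depends on only one of the two inputs. After truncation at its bound on $\mathcal G$, it acts as a multiplication operator. Up to a negligible error, $\|\mathcal E_3\|_{\rm op}$ is therefore at most $o(\ell^{-2})\max\|\Delta_{12}\|_{\rm op}$.

One application of Gronwall's inequality gives $\|\Delta_{12}\|_{\rm op}=O(\ell^{-3})$. All three centered residuals are then $o(\ell^{-5})$. A second application gives

$$\|\Pi(\Delta_{12}-\Lambda)\Pi\|_{\rm op}=o(\ell^{-3}). \tag{D2}$$

### Freezing the rate

Let $\theta=1-m_*\ell^{-2}$ and $\Lambda_\theta=\epsilon^2\sum_{j\ge0}\theta^j\pi^{*j}*(x\otimes x')$. Since $\sum'c_j=-\alpha$ and $\eta+m_*=\alpha q_*$, equation (D1) gives

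$$\Lambda-\Lambda_\theta=\ell^{-2}\sum_{i\ge0}\theta^i\pi^{*i}*\Big[\zeta*\Lambda+{\sum_j}'c_j(q_j-q_*)\Lambda(\cdot-e_j)\Big]. \tag{D3}$$

Here $\zeta=q_*\sum'c_j(\delta_{e_j}-\pi)$ is a fixed summable signed measure of total mass zero.

The law $\pi$ charges $(1,1)$, $(1,2)$ and $(2,1)$. Hence the total variation distance between $\pi^{*i}$ and any fixed translate of it tends to zero. It follows that $\|\pi^{*i}*\zeta\|_1\to0$, and the first term of (D3) contributes $o(\ell^{-3})$.

For the second term, let $\omega(u)=\sup_{u'\ge u}|q(u')-q_*|$. This tends to zero by Proposition 2. Let $\mathsf N(u)$ be the maximum of $\ell^3\|[\Lambda(t,s)]\|_{\rm op}$ over times within the horizon $T$ with $\min(t,s)\le u\bar k\ell^2$. Since $q$ is bounded, Gronwall's inequality in $\min(t,s)$ bounds $\mathsf N(u)$ independently of $T$.

Put $c'=\sum'|c_j|$, and choose $T_0$ with $c'\omega(T_0)\le m_*/2$. Using $\ell^{-2}\sum_i\theta^i=1/m_*$ in (D3), we obtain

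$$\mathsf N(T)\le1+\frac{c'\omega(0)}{m_*}\mathsf N(T_0)+\frac12\mathsf N(T)+o(1).$$

Thus $\limsup_{\epsilon\to0}\mathsf N(T)$ is bounded uniformly in $T$.

Now split the sum in (D3) at $i=T\ell^2/2$ and apply the law of large numbers to the walk. At times within a bounded distance of the horizon,

$$\ell^3\|[\Lambda-\Lambda_\theta]\|_{\rm op}=O\big(\omega(T/3)+e^{-m_*T/2}\big)+o(1),$$

with a constant independent of $T$. The input covariance is a bounded matrix, so the same estimate holds for the integral operators. Combining it with (D2) and (A1), and recalling that $\epsilon^2=\ell^{-3}$, proves the first assertion.

For fixed $g<g_c$, put $\theta=g^2/g_c^2<1$. When the inputs are bounded by $\ell^{1/8}$, Lemma A gives

$$\Delta_{12}=\epsilon^2x^1\otimes x^2+\theta\,\pi*\Delta_{12}+O(\ell^{-4}),$$

provided the earlier variances are at most $\ell^{-2}$. Induction keeps those variances $O(\ell^{-11/4})$. Summing the geometric series gives $\Delta_{12}-\Lambda_\theta=O(\ell^{-4})$, and (A1) gives the second assertion. ∎
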